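# Counting Subgraphs with Node Differential Privacy: Optimal Error on Heavy-Tailed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately subgraph counts can be released with node differential privacy when the degree distribution satisfies $\alpha$-decay, the tail condition of Kasiviswanathan, Nissim, Raskhodnikova and Smith (TCC 2013). For every connected template $H$, every $\alpha>1$, and the full range of average degrees and privacy parameters, we give a formula for the minimax error. It is tight up to polylogarithmic factors in general. For edges, 2-stars and triangles at constant $\epsilon$, it is tight up to constant factors. For example, triangles in a sparse $n$-node graph can be counted to within $\Theta(n^{(2\alpha-1)/\alpha^2})$, which improves the earlier guarantee by a polynomial factor for every $\alpha>1$.

We also construct a Lipschitz extension of the subgraph count that is at least as accurate on every graph as the standard linear program, has almost the same sensitivity, and never lists the copies of $H$. With it, optimal error is attained in the time of polylogarithmically many non-private weighted counts.

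## 1 Introduction

Counts of triangles, stars and other small subgraphs are among the most common summaries of a social network. Node differential privacy requires that a released count hide any one person together with all of that person's links. A single well-connected person can account for most of the count, so useful accuracy guarantees must assume something about the input.

Kasiviswanathan, Nissim, Raskhodnikova and Smith [1] proposed an assumption that allows heavy tails. A graph satisfies *$\alpha$-decay* if at most a $t^{-\alpha}$ fraction of its nodes have degree at least $t$ times the average. Their Theorems 4.1 and 5.2 show that, on such graphs, edges and three-node subgraphs can be privately counted to within a factor $1\pm o(1)$ once the count exceeds a certain threshold. They give no matching lower bounds and no thresholds for larger templates. Their subgraph algorithm solves a linear program (LP) with one variable per copy of the template.

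In this paper we find the optimal additive error for every template. The answer is governed by a quantity that resembles the deficiency in the Tutte–Berge formula. For a connected graph $H$ on $k$ nodes, let

$$\sigma=\max_{\emptyset\ne Z\subseteq V(H)}\Big(\frac1{\alpha^2}\sum_{W\text{ component of }H-Z}(\alpha+1-|W|)_+\;-\;|Z|\Big).\tag{1}$$

When the average degree and $\epsilon$ are constant, the optimal error is $\tilde\Theta(n^{(k+\sigma)/(\alpha+1)})$. Theorem 6.1 gives the dependence on all parameters. An algorithm with additive error $E$ gives a $(1\pm o(1))$-approximation to counts that are $\omega(E)$, so our bounds can be compared directly with the thresholds of [1]. For constant average degree and $\epsilon$, the comparison is as follows.

| Template | Threshold in [1] | Optimal error (this paper) |
|---|---|---|
| edge | $n^{1/\alpha}\ln^{\alpha+1}n$ | $\Theta(n^{1/\alpha})$ |
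| 2-star | $n^{3-\alpha}\ln n$, $\;n\ln^2n$, $\;n^{2/\alpha}\ln n$ for $\alpha<2$, $\alpha=2$, $\alpha>2$ | $\Theta(n^{2/\alpha})$ |
| triangle | as for the 2-star | $\Theta(n^{(2\alpha-1)/\alpha^2})$ |
| 4-cycle | none | $\tilde\Theta(n^{\max\{2/\alpha,\;(3\alpha-2)/\alpha^2\}})$ |
| $k$-clique | none | $\tilde\Theta(n^{\max\{(k-1)/(\alpha+1),\;((k-1)\alpha-k+2)/\alpha^2\}})$ |

At $\alpha=3/2$, for instance, the triangle threshold falls from $n^{3/2}\ln n$ to $n^{8/9}$, and it can fall no further.

We use two techniques. The first bounds the number of copies of $H$ that a few nodes can touch. We bound the entropy of a random copy along a spanning tree of $H$ that is good at all entropy levels simultaneously. A product construction shows that the resulting bound is attained.

The second technique removes the LP. We replace the hinge function in its dual by a convex polynomial of logarithmic degree. The gradient of the new objective can be read off from weighted subgraph counts, and a simple iteration converges in polylogarithmically many rounds. The running time is $\tilde O(n+m)$ for stars and $\tilde O(n+m^{1.41})$ for triangles on graphs with $m$ edges. The triangle LP alone can have $\Theta(m^{3/2})$ variables.

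### 1.1 Related Work

The first accurate node-private algorithms for sparse graphs appeared in [1], in Blocki *et al.* [2], and in Chen and Zhou [3]. Later work made the error adapt to the input. Raskhodnikova and Smith [4] select the parameter of the LP with their generalized exponential mechanism. Dong *et al.* [5] obtain error proportional to the largest number of copies through a node, up to a doubly logarithmic factor.

These are the strongest accuracy guarantees we know of. They are expressed in terms of the input graph and do not say what error is possible under $\alpha$-decay. Our adaptive algorithm has the same type of per-graph guarantee, and we claim no novelty for it. What is new is the value of the optimal error, the matching lower bound, and the running time. In particular, our bounds show that the LP-based mechanisms are also nearly optimal under $\alpha$-decay, though slower.

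Qiu *et al.* [6] reduce the cost of such mechanisms by sampling, which introduces sampling error. Near-linear-time Lipschitz extensions are known for the number of edges (Day *et al.* [7]) and for sums of edge weights (Aden-Ali *et al.* [8]). The latter paper asks for extensions to hypergraphs, and Remark 3.1 provides one for sums. It also gives a generic projection to degree about $D$. Noise calibrated to that promise is of order $D^2$ for triangles, or $n^{2/\alpha}$ if no edges are to be lost. Node-private subgraph counting in the local model is studied in [9].

Our counting bound belongs to a line of work begun by Alon [10], who found the order of the maximum number of copies of $H$ given the number of edges. Friedgut and Kahn [11] gave an entropy proof. Chao *et al.* [12] treat cliques under an $\ell_p$ bound on the degrees. The closest work is that of Abo Khamis *et al.* [13], who bound join sizes under $\ell_p$ constraints by an entropic linear program and show tightness by product constructions. We take from them the form of the entropy constraint in Lemma 4.2 and the style of construction in Lemma 5.3. Our contribution is to solve the resulting optimization problem in closed form, for all $H$, with one node of $H$ confined to a small set.

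The tree inequality we use goes back to Chow and Liu [14]. The iteration in Section 3 is a generalized conditional gradient method (see [15]), and its analysis is in the spirit of width-independent LP solvers [16].

**Organization.** Section 2 gives definitions. Section 3 constructs the Lipschitz extension. Section 4 bounds the influence of a few nodes under $\alpha$-decay, and Section 5 proves the lower bounds. Section 6 states and proves the main theorem.

## 2 Preliminaries

**Notation.** Throughout, $H$ is a fixed connected graph on $k\ge2$ nodes and $\alpha>1$ is fixed. Hidden constants depend only on $H$ and $\alpha$, and $n$ is sufficiently large in terms of them. We write $x_+=\max\{x,0\}$.

Inputs are graphs on the public node set $[n]$. Let $f_H(G)\le n^k$ be the number of (not necessarily induced) copies of $H$ in $G$. The *local count* $t_v(G)$ is the number of copies containing $v$. We assume $1/n\le\epsilon\le1$ and set $\ell=\lfloor1/\epsilon\rfloor$. Let $S_\ell(G)$ be the sum of the $\ell$ largest local counts.

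### 2.1 Differential Privacy and Sensitivity

Two graphs are *neighbors* if they differ only in edges at one node. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-node-private* if $\Pr[\mathcal A(G)\in E]\le e^\epsilon\Pr[\mathcal A(G')\in E]+\delta$ for all neighbors $G,G'$ and all events $E$. We omit $\delta$ when it is $0$. The *sensitivity* of a function is its largest change between neighbors.

Adding Laplace noise $\mathrm{Lap}(\Delta/\epsilon)$ to a function of sensitivity $\Delta$ is $\epsilon$-node-private [17], and privacy parameters add under composition. We also use the following tool.

**Theorem 2.1 (Generalized Exponential Mechanism [4]).** *Given scores $s_1,\dots,s_j$ with sensitivities $\Delta_1,\dots,\Delta_j$, there is an efficient $\epsilon$-node-private algorithm that, with probability at least $1-\beta$, returns an index whose score is at most $\min_i\big(s_i+O(\Delta_i\ln(j/\beta)/\epsilon)\big)$.*

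### 2.2 Assumptions on Graph Structure

A graph with average degree $\bar d$ satisfies *$\alpha$-decay* if, for all $t>1$, at most $nt^{-\alpha}$ nodes have degree at least $t\bar d$. For $4\le d\le n-1$, let $\mathcal D$ be the set of such graphs with $\bar d\le d$.

**Definition 2.1 (Optimal Error).** *Let $\mathrm{opt}$ be the infimum of all $E$ for which some $\epsilon$-node-private algorithm satisfies $\Pr[|\mathcal A(G)-f_H(G)|\le E]\ge3/4$ for every $G\in\mathcal D$.*

Privacy is required on all graphs, and accuracy only on $\mathcal D$.

Let $\nu(x)=n\min\{1,(d/x)^\alpha\}$. A graph is *$A$-light* if, for every $x>0$, at most $A\nu(x)$ of its nodes have degree at least $x$. Every graph in $\mathcal D$ is 1-light. Set

$$\Lambda=dn^{1/\alpha},\qquad Q=(nd^\alpha)^{1/(\alpha+1)},\qquad B=(n/Q)^\alpha,\qquad K=\epsilon Q .$$

In a 1-light graph, the $i$-th largest degree is at most $\Lambda i^{-1/\alpha}=Q(Q/i)^{1/\alpha}$. Thus $\Lambda$ bounds the maximum degree and $Q$ is roughly the largest possible clique size. Note that $1\le Q\le n$, $B\ge1$ and $K\le Q$. By (1), $-1\le\sigma\le(k-1)/\alpha-1$.

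**Definition 2.2 (The Rate).**

$$R=Q^k\cdot\min\{1,B/K\}\cdot\begin{cases}\min\{Q,B\}^\sigma&\text{if }\sigma\ge0,\\ \min\{K,B\}^\sigma&\text{if }\sigma<0\text{ and }K\ge1,\\ K^{-(\alpha+1-k)_+/\alpha}&\text{if }\sigma<0\text{ and }K<1.\end{cases}$$

In the sparse regime $\Lambda\le n$ we have $B\ge Q$. If also $\epsilon\ge1/Q$, the formula simplifies to $R=Q^{k+\sigma}\epsilon^{\min\{\sigma,0\}}$.

## 3 Polynomial-based Lipschitz Extensions

The LP of [1] with threshold $\tau$ maximizes $\sum_Ca_C$ over $a_C\in[0,1]$, with one variable per copy $C$ of $H$, subject to $\sum_{C\ni v}a_C\le\tau$ for every node $v$. Call its value $v_{\rm LP}(G)$. The feasible solution $a_C=\min\{1,\min_{v\in C}\tau/t_v\}$ shows that

$$v_{\rm LP}(G)\ge f_H(G)-\sum_v(t_v-\tau)_+ .\tag{2}$$

A *weighted counter* for $H$ takes $G$ and integer node weights $y$. It returns $\sum_{C\ni v}\prod_{u\in C}y_u$ for every node $v$. Weighted counters arise in several ways.

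- Any algorithm that lists the copies gives one.
- So does any arithmetic circuit for $\sum_C\prod_{u\in C}y_u$, at constant overhead, by computing all partial derivatives [18].
- For stars, elementary symmetric polynomials give one with $O(n+m)$ operations.
- For triangles, the method of Alon, Yuster and Zwick [19] gives one with $O(n+m^{1.41})$ operations. It lists the triangles at low-degree nodes and uses a matrix product, here a weighted one, for the rest.

The rest of this section proves the following theorem.

**Theorem 3.1 (Fast Lipschitz Extension).** *Let $\eta\in(0,1]$ and $\tau\in[1/n,n^k]$ be rationals with $O(\log n)$ bits. Algorithm 1 deterministically computes a function $\hat f_\tau$ with the following properties.*

1. *$v_{\rm LP}(G)\le\hat f_\tau(G)\le f_H(G)$ for all $G$. In particular, $\hat f_\tau(G)=f_H(G)$ if all local counts are at most $\tau$.*
2. *The sensitivity of $\hat f_\tau$ is at most $(1+5\eta)\tau$.*
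3. *The algorithm makes $O(\eta^{-5}\log^3(n/\eta))$ calls to a weighted counter, on weights with $\mathrm{poly}(\eta^{-1}\log n)$ bits, and takes $n\cdot\mathrm{poly}(\eta^{-1}\log n)$ additional time.*

### 3.1 A Convex Polynomial Program

Let $J=\lceil4\eta^{-2}\ln(n^{k+1}/\eta)\rceil$, $L=4kJ$ and $b=1+\eta$. For $s\in[0,2k]$ define

$$\phi(s)=\mathbb E\Big[\Big(1-\tfrac1J\,\mathrm{Bin}\big(L,\tfrac s{4k}\big)\Big)_+\Big],\qquad q(s)=-\phi'(s).$$

The function $\phi$ is a polynomial of degree at most $L$.

**Lemma 3.1.** *We have $\phi(0)=1$, $\phi(s)\ge(1-s)_+$ and $\phi(b)\le\eta/n^{k+1}$. Moreover, $0<q\le1$ and $0\le\phi''\le2Jq$.*

*Proof.* The binomial has mean $Js$, so Jensen's inequality gives $\phi(s)\ge(1-s)_+$. By the Chernoff bound, $\phi(b)\le\Pr[\mathrm{Bin}(L,b/4k)<J]\le e^{-\eta^2J/4}\le\eta/n^{k+1}$.

Differentiating gives $q(s)=\Pr[\mathrm{Bin}(L-1,p)\le J-1]$ with $p=s/4k\le1/2$. This is nonincreasing in $s$. Each term $\binom{L-1}jp^j(1-p)^{L-1-j}$ has derivative in $p$ at least $-2L$ times itself. Hence $q'\ge-2Jq$. ∎

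For $x\in[0,b]^n$, write $x(C)=\sum_{v\in C}x_v$ and define

$$F_G(x)=\sum_C\phi(x(C))+\tau\sum_v\Big(x_v+\frac\eta2x_v^2\Big),\qquad F^*(G)=\min_{x\in[0,b]^n}F_G(x).$$

**Lemma 3.2.** *We have $v_{\rm LP}\le F^*\le f_H$, and the sensitivity of $F^*$ is at most $(1+4\eta)\tau$.*

*Proof.* First, $F^*\le F_G(0)=f_H(G)$. For every LP-feasible $a$ and every $x$,

$$\sum_Ca_C=\sum_Ca_C(1-x(C))+\sum_vx_v\sum_{C\ni v}a_C\le\sum_C(1-x(C))_++\tau\sum_vx_v\le F_G(x).$$

Now let $G^\circ$ be $G$ with the edges at $v$ removed. Since $\phi\ge0$, we have $F^*(G^\circ)\le F^*(G)$. Take a minimizer for $G^\circ$ and reset $x_v=b$. The penalty term grows by at most $(1+3\eta)\tau$. The copies through $v$ contribute at most $n^k\phi(b)\le\eta\tau$. So $F^*(G)$ lies in $[F^*(G^\circ),F^*(G^\circ)+(1+4\eta)\tau]$. Graphs that differ only at $v$ have the same $G^\circ$, which proves the claim. ∎

### 3.2 Algorithm for Computing the Extension

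Let $\gamma=\eta/(32kJ)$, and let $\rho$ be the largest power of 2 with $3n^{k+1}\rho\le\gamma\eta/(4n)$.

> **Algorithm 1** Computing $\hat f_\tau(G)$
>
> 1. Set $x=0$.
> 2. Repeat $\lceil(2/\gamma)\ln(2n^{k+1}/\eta)\rceil$ times:
>    - For each $v$, compute $\lambda_v=\sum_{C\ni v}q(x(C))$. Let $z_v$ be the point of $[0,b]$ nearest to $(\lambda_v-\tau)/(\eta\tau)$.
>    - Replace $x$ by $x+\gamma(z-x)$, rounding each coordinate down to a multiple of $\rho$.
> 3. Return $\min\{f_H(G),F_G(x)\}$.

**Lemma 3.3.** *Algorithm 1 returns a value in $[F^*,F^*+\eta\tau]$.*

*Proof.* Fix an iteration. Let $w=z-x$ and $g=\nabla F_G(x)$, so $g_v=\tau(1+\eta x_v)-\lambda_v$. Then $z_v$ is the point of $[0,b]$ nearest to $x_v-g_v/(\eta\tau)$. Hence $g_vw_v\le0$ and $|w_v|\le\min\{2,|g_v|/(\eta\tau)\}$. Put $\Psi=\sum_v|g_vw_v|$.

By strong convexity, $F_G(x')\ge F_G(x)+\langle g,x'-x\rangle+\frac{\eta\tau}2\|x'-x\|_2^2$. Over the box, the right side is minimized at $x'=z$. Therefore $F_G(x)-F^*\le\Psi$.

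The step changes each $x(C)$ by at most $2k\gamma\le1/(2J)$. By Lemma 3.1, $\phi''\le2eJ\,q(x(C))\le6J\,q(x(C))$ along the step. Taylor's theorem and $w(C)^2\le k\sum_{v\in C}w_v^2$ give

$$F_G(x+\gamma w)\le F_G(x)-\gamma\Psi+\gamma^2\sum_v\Big(3kJ\lambda_v+\frac{\eta\tau}2\Big)w_v^2 .$$

Since $\lambda_v\le|g_v|+3\tau$, we have $\lambda_vw_v^2\le(2+3/\eta)|g_vw_v|\le5|g_vw_v|/\eta$. Also $\eta\tau w_v^2\le|g_vw_v|$. So the last sum is at most $16kJ\Psi/\eta=\Psi/(2\gamma)$. The step therefore multiplies $F_G(x)-F^*$ by at most $1-\gamma/2$.

All partial derivatives of $F_G$ are bounded by $3n^k$ in absolute value, so rounding adds at most $\gamma\eta/(4n)$ per iteration. The initial gap is at most $n^k$. Hence the final gap is at most $\eta/(2n)+\eta/(2n)\le\eta\tau$. ∎

*Proof of Theorem 3.1.* Items 1 and 2 follow from Lemmas 3.2 and 3.3 and from (2).

For Item 3, let $E_u(\zeta)=\sum_{j\le L}(x_u\zeta)^j/j!$. The polynomial $\sum_{C\ni v}\prod_{u\in C}E_u(\zeta)$ has degree at most $kL$. For $j\le L$, its coefficient of $\zeta^j$ is $\sum_{C\ni v}x(C)^j/j!$.

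After clearing a common denominator, $kL+1$ calls to the counter evaluate these polynomials at $\zeta=0,\dots,kL$ for all $v$ at once. Interpolation recovers the coefficients. Linear combinations of them give each $\lambda_v$, as well as $f_H(G)$ and $\sum_C\phi(x(C))=\frac1k\sum_v\sum_{C\ni v}\phi(x(C))$. All arithmetic is exact, on rationals with $\mathrm{poly}(L)$ bits. There are $O(\eta^{-3}\log^2(n/\eta))$ iterations. ∎

**Remark 3.1.** The proof also applies to the total weight of a hypergraph whose edges have at most $k$ nodes and weights in $[0,1]$. Multiply each term $\phi(x(C))$ by the weight of $C$, and compute $\lambda_v$ directly from the edge list. For fixed $k$ and $\eta$, this gives a near-linear-time extension of sensitivity $(1+5\eta)\tau$ that is exact when all weighted degrees are at most $\tau$.

## 4 Local Counts under $\alpha$-decay

We now bound $S_\ell(G)$ in terms of $R$.

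### 4.1 One Spanning Tree for All Levels

Given $\xi\in\mathbb R^{V(H)}$, give each edge $uv$ of $H$ with $\xi_u\ge\xi_v$ the weight $w_{uv}=(\xi_u+\xi_v/\alpha)_+$. For $t>0$ let

$$P_t=\{u:\xi_u>t/\alpha\},\qquad Z_t=\{u:\xi_u<-t\},\qquad \Phi(t)=\frac1{\alpha^2}\sum_W(\alpha+1-|W|)-|Z_t|,$$

where $W$ ranges over the components of $H-Z_t$ that are contained in $P_t$.

**Lemma 4.1.** *Some spanning tree $T$ of $H$ satisfies $\sum_u\xi_u-\sum_{uv\in T}w_{uv}\le\int_0^\infty\Phi(t)\,dt$.*

*Proof.* Let $T$ be a maximum spanning tree for the auxiliary weights $\min\{\xi_u,\xi_v\}$. By Kruskal's algorithm, $T$ and $H$ induce the same components on every superlevel set of $\xi$. In particular, this holds on $P_t$ and on $V(H)\setminus Z_t$.

We split both sums into levels. First, $\sum_u\xi_u=\int_0^\infty(|P_t|/\alpha-|Z_t|)\,dt$. Second, $w_{uv}=\int_0^\infty w_{uv}(t)\,dt$, where

$$w_{uv}(t)=\begin{cases}1/\alpha+1/\alpha^2&\text{if both ends are in }P_t,\\ 1/\alpha&\text{if one end is in }P_t\text{ and the other is outside }P_t\cup Z_t,\\ 0&\text{otherwise.}\end{cases}$$

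To check this, let $\xi_u\ge\xi_v$. If $\xi_v\ge0$, the integral is $(1+1/\alpha)\xi_v+(\xi_u-\xi_v)$. If $\xi_v<0$, it is $(\alpha\xi_u+\xi_v)_+/\alpha$. Both equal $w_{uv}$.

Fix $t$ and a component $W$ of $H[P_t]$. The nodes of $W$ and the $|W|-1$ tree edges inside it contribute

$$\frac{|W|}\alpha-\Big(\frac1\alpha+\frac1{\alpha^2}\Big)(|W|-1)=\frac{\alpha+1-|W|}{\alpha^2}\le\frac1\alpha$$

to the integrand. Suppose $W$ is not a component of $H-Z_t$. Then $T$ has an edge from $W$ to a node outside $P_t\cup Z_t$. That edge subtracts $1/\alpha$, which makes the contribution of $W$ nonpositive. Different components use different such edges. So the integrand is at most $\Phi(t)$. ∎

### 4.2 Entropy of a Random Copy

Let $h$ denote Shannon entropy in nats.

**Lemma 4.2.** *Let $X=(X_u)_{u\in V(H)}$ be random variables with values in $[n]$, and let $r\in V(H)$. Suppose that $h(X_r)\le\ln(1/\epsilon)$ and that*

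$$h(X_u)+\alpha\,h(X_v\mid X_u)\le(\alpha+1)\ln Q\tag{3}$$

*for all ordered pairs $u,v$ adjacent in $H$. Then $h(X)\le\ln R$.*

*Proof.* Put $\xi_u=h(X_u)-\ln Q$. By (3), the mutual information satisfies $I(X_u;X_v)\ge\xi_v+\xi_u/\alpha$ in both orientations. It is also nonnegative, so $I(X_u;X_v)\ge w_{uv}$. The chain rule along the tree of Lemma 4.1 gives

$$h(X)\le\sum_uh(X_u)-\sum_{uv\in T}I(X_u;X_v)\le k\ln Q+\int_0^\infty\Phi(t)\,dt .$$

We have $-\ln Q\le\xi_u\le(\ln B)/\alpha$ for all $u$, and $\xi_r\le-\ln K$. This yields three facts.

- (a) If $Z_t\ne\emptyset$, then $t<\ln Q$ and $\Phi(t)\le\sigma$. If also $t\ge\ln B$, then $P_t=\emptyset$ and $\Phi(t)\le-1$.
- (b) If $t<\ln K$, then $r\in Z_t$.
- (c) If $Z_t=\emptyset$, then $\Phi(t)=0$ unless $P_t=V(H)$. In that case $\Phi(t)=(\alpha+1-k)/\alpha^2$, and $t<\alpha\ln(1/K)$ because $r\in P_t$.

Suppose $\sigma\ge0$. Then $\alpha\le k-1$, so $\Phi(t)\le0$ in case (c). The integral is therefore at most $\sigma\ln\min\{Q,B\}-(\ln K-\ln B)_+$.

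If $\sigma<0$ and $K\ge1$, the integral is at most $\sigma\ln\min\{K,B\}-(\ln K-\ln B)_+$.

If $\sigma<0$ and $K<1$, only case (c) can contribute positively. The integral is at most $\frac1\alpha(\alpha+1-k)_+\ln(1/K)$.

These are the three cases of Definition 2.2. ∎

**Proposition 4.1.** *Every 1-light graph $G$ on $[n]$ has $S_\ell(G)\le k(1+\log_2n)^kR$.*

*Proof.* Let $S$ be the set of $\ell$ nodes with the largest local counts. Then $S_\ell(G)$ is at most the sum, over $r\in V(H)$, of the number of homomorphisms $H\to G$ that send $r$ into $S$.

Fix $r$. Rank the nodes of $G$ by nonincreasing degree, and let class $j$ consist of the ranks in $[2^j,2^{j+1})$. For the image of $r$, use ranks within $S$ instead. Either way, class $j$ has at most $2^j$ nodes, and each of them has a degree $x$ with $2^jx^\alpha\le Q^{\alpha+1}$.

Assign a class to each node of $H$. There are at most $(1+\log_2n)^k$ ways to do so. A uniformly random homomorphism that respects a given assignment satisfies the hypotheses of Lemma 4.2. So there are at most $R$ such homomorphisms. ∎

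### 4.3 Removing the Logarithms

The next bound covers all templates with at most three nodes.

**Proposition 4.2.** *Let $\alpha>k-2$ and $K\ge1$, and let $G$ be a 1-light graph on $[n]$. Then $S_\ell(G)=O(R)$ if $\sigma\ne0$, and $S_\ell(G)=O(R\ln(2\ell))$ if $\sigma=0$.*

*Proof.* Put $\delta_i=\Lambda i^{-1/\alpha}$. For a rooted tree $T$, let $g_T(v)$ count the homomorphisms $T\to G$ that send the root to $v$. We claim that if $T$ has $e<\alpha$ edges, then the $i$-th largest value of $g_T$ is $O(\delta_i^e)$. We use induction on $e$. The case $e=0$ is trivial.

If the root has several children, then $g_T=g_{T_1}g_{T_2}$ for two smaller trees. The $i$-th largest value of the product is at most the product of the $\lceil i/2\rceil$-th largest values of the factors, and the claim follows.

Otherwise $g_T(v)=\sum_{u\sim v}g_{T'}(u)$, where $T'$ has $e-1$ edges. Let $A$ be any set of $i$ nodes. Separate the $i$ nodes $u$ with the largest $g_{T'}(u)$ from the rest. By the rearrangement inequality and $1\le e<\alpha$,

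$$\sum_{v\in A}g_T(v)\le\sum_{j\le i}\delta_j\cdot O(\delta_j^{e-1})+O(\delta_i^{e-1})\sum_{j\le i}\delta_j=O(i\delta_i^e).$$

This proves the claim. It follows that $g_T$ sums to $O(i\delta_i^e)$ over any $i$ nodes.

Fix $r\in V(H)$ and a node $v$ of degree $y\ge1$. Each component $W$ of $H-r$ has a spanning tree rooted at a neighbor of $r$, with $|W|-1\le k-2<\alpha$ edges. So the number of homomorphisms with $r\mapsto v$ is at most

$$\prod_WO\big(y\,\delta_y^{|W|-1}\big)=O\big(Q^{k-1}(y/Q)^\theta\big),\qquad\theta=\sum_W\frac{\alpha+1-|W|}\alpha\in(0,\alpha(1+\sigma)].$$

Suppose $v$ has degree rank at least $i$, where $i\le\ell\le Q$. Then $y/Q\le\min\{B,Q/i\}^{1/\alpha}$, and this bound is at least 1. Hence

$$S_\ell(G)=O\Big(Q^{k-1}\sum_{i\le\ell}\min\{B,Q/i\}^{1+\sigma}\Big).$$

If $\sigma<0$, the sum is $O((Q/K)\min\{B,K\}^{1+\sigma})$, as required.

If $\sigma\ge0$, put $B'=\min\{B,Q\}$. The sum is at most $\ell B'^{\,1+\sigma}\le QB'^{\,\sigma}B/K$. Splitting it at $i=Q/B'$ shows that it is also $O(QB'^{\,\sigma})$ when $\sigma>0$, and $O(Q\ln(2\ell))$ when $\sigma=0$. The smaller of the two estimates gives the result. ∎

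## 5 Lower Bounds

### 5.1 From Light Graphs to Hard Inputs

The $\alpha$-decay condition refers to a graph's own average degree, so a light graph need not lie in $\mathcal D$. We first thin the graph and then add a regular background.

**Lemma 5.1 (Thinning).** *Fix constants $A\ge1$ and $a>0$. Suppose $\Gamma$ is $A$-light and $N$ copies of $H$ in $\Gamma$ meet a node set $S$. Then $\Gamma$ has an $a$-light subgraph in which $\Omega_{A,a}(N)$ copies meet $S$.*

*Proof.* Let $s=k^2$ and let $p$ be a large constant integer. Label the nodes cyclically with $1,\dots,p$ in order of nonincreasing degree. At each node, label the incident half-edges cyclically as well.

A copy of $H$ carries at most $s$ labels. So some set $I$ of $s$ labels contains all the labels of at least $N/\binom ps$ of the $N$ copies. Let $\Gamma'$ consist of the edges whose two ends and two halves all have labels in $I$.

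Fix $x>0$. At most $s(A\nu(x)/p+1)$ nodes have degree at least $x$ in $\Gamma'$. If $\nu(x)\ge\sqrt p$, this is at most $a\nu(x)$ for large $p$.

Otherwise, since $n\ge p$, we have $x>\Lambda/\sqrt p$. But $\Gamma$ has maximum degree at most $A\Lambda$. For large $p$ and $\Lambda\ge p$, the maximum degree of $\Gamma'$ is thus at most $s(A\Lambda/p+1)\le\Lambda/\sqrt p$. So no node has degree at least $x$. ∎

**Lemma 5.2.** *Fix $A\ge1$. Suppose that $N$ copies of $H$ in some $A$-light graph $\Gamma$ meet a set $S$ of at most $\ell$ nodes. Then $\mathrm{opt}=\Omega_A(N)$, even if $(\epsilon,\epsilon/50)$-node-private algorithms are allowed.*

*Proof.* By Lemma 5.1 we may assume that $\Gamma$ is $a$-light, with $a=\min\{8^{-\alpha},(\alpha-1)/(2\alpha)\}$. Discard its isolated nodes, which leaves at most $an$ nodes. Let $G_0$ be a $d_0$-regular graph on $[n]$, where $d_0=2\lfloor d/4\rfloor\in[d/4,d/2]$.

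We claim that $G_0\cup\Gamma'\in\mathcal D$ for every placement of $\Gamma$ on $[n]$ and every subgraph $\Gamma'$ of $\Gamma$. The degrees of $\Gamma$ sum to at most $a\int_0^\infty\nu(x)\,dx=and\alpha/(\alpha-1)\le nd/2$. So the union has average degree $\bar d\in[d_0,d]$. A node of degree at least $t\bar d$, with $t>1$, has degree at least $(t-1)d_0>0$ in $\Gamma$.

- For $t\le2$, there are at most $an\le nt^{-\alpha}$ such nodes.
- For $t>2$, there are at most $a\nu(td/8)\le nt^{-\alpha}$ such nodes.

This proves the claim.

Place $\Gamma$ at random, and let $G_1=G_0\cup\Gamma$ and $G_2=G_0\cup(\Gamma-S)\subseteq G_1$. In each copy that meets $S$, fix one edge incident to $S$. With probability at least $1/2$ that edge is not in $G_0$, and then the copy lies in $G_1$ but not in $G_2$. So some placement has $f_H(G_1)-f_H(G_2)\ge N/2$.

The two graphs differ by rewiring at most $\ell\le1/\epsilon$ nodes. Applying the privacy guarantee $\ell$ times gives $\Pr[\mathcal A(G_1)\in E]\le e\Pr[\mathcal A(G_2)\in E]+e/50$ for every event $E$. If $\mathcal A$ had error below $N/4$ with probability at least $3/4$ on both graphs, we would get $3/4\le e/4+e/50$, which is false. ∎

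### 5.2 A Product Construction

**Lemma 5.3.** *There is a $k^{\alpha+1}$-light graph in which $\Omega(R)$ copies of $H$ meet a set of at most $\ell$ nodes.*

*Proof.* A *coordinate* has a real size $s\ge1$, takes values in $\{1,\dots,\lfloor s\rfloor\}$, and is owned by a nonempty set of nodes of $H$. It is *private* if it has one owner.

A list of coordinates defines a graph as follows. A node of *type* $u\in V(H)$ is an assignment of values to the coordinates that $u$ owns. Nodes of types $u$ and $v$ are adjacent if $uv\in E(H)$ and they agree on their common coordinates. Distinct assignments to all the coordinates give distinct copies of $H$.

Let $N_u$ be the product of the sizes of the coordinates owned by $u$. Let $D_{uv}$ be the same product over the coordinates owned by $v$ but not by $u$. There are at most $N_u$ nodes of type $u$, and each has at most $D_{uv}$ neighbors of type $v$.

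Fix a set $Z$ attaining (1) and a node $r\in Z$. For a scale $x\ge1$, we define four blocks of coordinates.

1. Every node of $H$ has a private coordinate of size $x$.
2. Every node except $r$ has a private coordinate of size $x$.
3. Nodes of $Z$ own nothing. In a component $W$ of $H-Z$ with $|W|\ge\alpha+1$, each node has a private coordinate of size $x$. In a smaller component, each node has a private coordinate of size $x^{1-1/\alpha^2}$, and all of $W$ shares one coordinate of size $x^{(\alpha+1)/\alpha^2}$.
4. All nodes share one coordinate of size $x^{\alpha+1}$.

Each block satisfies $N_uD_{uv}^\alpha\le x^{\alpha+1}$ for all adjacent $u,v$. The tightest cases in Block 3 involve a small component, where $N_u=x^{1+1/\alpha}$. An edge inside the component gives $x^{1+1/\alpha}x^{\alpha-1/\alpha}$, and an edge into it from $Z$ gives $(x^{1+1/\alpha})^\alpha$. The remaining parameters are as follows.

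| Block | $\max_uN_u$ | $N_r$ | Product of all sizes |
|---|---|---|---|
| 1 | $x$ | $x$ | $x^k$ |
| 2 | $x$ | $1$ | $x^{k-1}$ |
| 3 | at most $x^{1+1/\alpha}$ | $1$ | $x^{k+\sigma}$ |
| 4 | $x^{\alpha+1}$ | $x^{\alpha+1}$ | $x^{\alpha+1}$ |

Use the four blocks together, with scales $x_1,\dots,x_4$ whose product is $Q$. All parameters multiply. We choose the scales in two cases.

- Suppose $\sigma\ge0$ or $K\ge1$. Take $x_4=1$ and $x_2=\max\{1,K/B\}$. Take $x_3=\min\{Q,B\}$ if $\sigma\ge0$, and $x_3=\min\{K,B\}$ otherwise. Then $K\le x_2x_3\le Q$, so $N_r=x_1\in[1,1/\epsilon]$. Also $N_u\le Qx_3^{1/\alpha}\le n$. The product of all sizes is $Q^kx_3^\sigma/x_2=R$.
- Suppose $\sigma<0$ and $K<1$. Take $x_2=x_3=1$. Take $x_4=K^{-1/\alpha}$ if $\alpha>k-1$, and $x_4=1$ otherwise. We have $x_1\ge1$ because $1/\epsilon\le n\le Q^{\alpha+1}$. Every $N_u$ equals $Qx_4^\alpha\le1/\epsilon\le n$. The product of all sizes is $Q^kx_4^{\alpha+1-k}=R$.

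There are at most $4k$ coordinates. So at least $2^{-4k}R$ copies meet the nodes of type $r$, of which there are at most $\ell$. The graph has at most $kn$ nodes, and $\sum_v\deg(v)^\alpha\le k^{\alpha+1}Q^{\alpha+1}=k^{\alpha+1}nd^\alpha$. By Markov's inequality, it is $k^{\alpha+1}$-light. ∎

## 6 Releasing Counts of Small Subgraphs

We run Algorithm 1 with $\eta=1/5$, so that $\hat f_\tau$ has sensitivity at most $2\tau$.

> **Algorithm 2** $\epsilon$-Node-Private Algorithm for Releasing $f_H(G)$
>
> Input: $\epsilon$, a graph $G$ on $[n]$, and optionally a public positive integer $U$.
>
> 1. If $U$ is given, set $\tau=\min\{U/\ell,n^k\}$ and $\epsilon'=\epsilon$.
> 2. Otherwise, set $\epsilon'=\epsilon/2$. Choose $\tau$ among the values $n^k2^{-i}\ge1/n$, $i\ge0$, by Theorem 2.1, with privacy parameter $\epsilon/2$, $\beta=1/8$ and scores $\tau/\epsilon-\hat f_\tau(G)$.
> 3. Return $\hat f_\tau(G)+\mathrm{Lap}(2\tau/\epsilon')$.

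**Lemma 6.1.** *Algorithm 2 is $\epsilon$-node-private.*

1. *If $U\ge S_\ell(G)$ is given, its error is at most $U(1+8\ln(1/\beta))$ with probability at least $1-\beta$.*
2. *If no $U$ is given, its error is $O((S_\ell(G)+1)\ln\ln n)$ with probability at least $3/4$.*

*Proof.* Privacy follows from Theorems 2.1 and 3.1 and composition.

If $\tau\ge S_\ell(G)/\ell$, only the $\ell$ largest local counts can exceed $\tau$. By (2), the bias $f_H(G)-\hat f_\tau(G)$ then lies in $[0,S_\ell(G)]$. In Item 1 the noise has scale at most $8U$, which gives the bound.

For Item 2, let $\tau^\circ=\max\{S_\ell(G)/\ell,1/n\}$. One of the $O(\log n)$ candidates lies in $[\tau^\circ,2\tau^\circ]$, and $\tau^\circ/\epsilon\le2S_\ell(G)+1$. So with probability at least $7/8$ the selected $\tau$ satisfies

$$f_H(G)-\hat f_\tau(G)+\tau/\epsilon=O((S_\ell(G)+1)\ln\ln n).$$

With probability at least $7/8$, the noise is $O(\tau/\epsilon)$. ∎

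**Theorem 6.1 (Releasing Subgraph Counts with Optimal Error).** *Fix a connected graph $H$ on $k\ge2$ nodes and $\alpha>1$. The following hold for all sufficiently large $n$, all $4\le d\le n-1$ and all $1/n\le\epsilon\le1$.*

1. *$\Omega(R)\le\mathrm{opt}\le O(R\ln^kn)$. The lower bound also holds for $(\epsilon,\epsilon/50)$-node-private algorithms.*
2. *If $\alpha>k-2$ and $K\ge1$, then $\mathrm{opt}=\Theta(R)$, provided that $\sigma\ne0$ or $\epsilon$ is constant.*
3. *For some $U$ that depends only on $H,\alpha,n,d,\epsilon$, Algorithm 2 has error $O(\mathrm{opt})$ with probability at least $3/4$ on every graph in $\mathcal D$. Without $U$, and knowing neither $\alpha$ nor $d$, it has error $O(\mathrm{opt}\cdot\ln\ln n)$ with the same probability.*
4. *On every input, Algorithm 2 makes $O(\log^4n)$ calls to a weighted counter and takes $\tilde O(n)$ additional time.*

*Proof.* Let $M=\max_{G\in\mathcal D}S_\ell(G)$. Lemmas 5.2 and 5.3 give $\mathrm{opt}=\Omega(R)$, and in particular $M\ge1$. Lemma 6.1 with $U=M$ gives $\mathrm{opt}=O(M)$. Propositions 4.1 and 4.2 bound $M$, which proves Items 1 and 2.

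In a graph attaining $M$, at least $M/k$ copies meet a set of $\ell$ nodes. Lemma 5.2 with $A=1$ therefore gives $\mathrm{opt}=\Omega(M)$. Item 3 now follows from Lemma 6.1, and Item 4 from Theorem 3.1. ∎

The upper bounds in Items 1 and 2 are attained with the explicit values of $U$ given by Propositions 4.1 and 4.2. Outside the range of Item 2, we have not determined the exact logarithmic factor in $\mathrm{opt}/R$. The next result strengthens Theorems 4.1 and 5.2 of [1].

**Corollary 6.1 (Edges, 2-Stars and Triangles).** *Fix $\alpha>1$ and $\epsilon\in(0,1]$, and let $\Lambda=dn^{1/\alpha}$. Then*

$$\mathrm{opt}=\begin{cases}\Theta(\min\{\Lambda,n\})&\text{for edges,}\\ \Theta(\min\{\Lambda,n\}^2)&\text{for 2-stars,}\\ \Theta(\min\{\Lambda^{2-1/\alpha},dn\})&\text{for triangles.}\end{cases}$$

*If $G\in\mathcal D$ and $f_H(G)=\omega(\mathrm{opt})$, then Algorithm 2 with the explicit $U$ returns a $(1\pm o(1))$-approximation with probability $1-o(1)$. For triangles and $d=4$, the condition $\omega(\mathrm{opt})$ cannot be weakened to $\Omega(\mathrm{opt})$ for any $\epsilon$-node-private algorithm.*

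*Proof.* For constant $\epsilon$ we have $R=\Theta(Q^{k-1}\min\{Q,B\}^{1+\sigma})$. By (1), $1+\sigma$ equals $1/\alpha$, $2/\alpha$ and $(\alpha-1)/\alpha^2$ for the three templates. Theorem 6.1(2) and Lemma 6.1(1) give the first two claims.

For the last claim, apply Lemma 5.3 with $\epsilon=1$, and thin the result as in Lemma 5.2. Only Block 3 is used. So the graph $\Gamma$ has $O(\Lambda)=o(n)$ nodes and $N=\Theta(R)$ triangles, all through one node. Let $G_0$ be the $n$-cycle, and place the nodes of $\Gamma$ at pairwise distance at least 3 on it. Then $G_0\cup\Gamma$ lies in $\mathcal D$ and has no other triangles.

Delete the edges of $\Gamma$ at the special node one at a time. Each deletion destroys $O(\Lambda)=o(N)$ triangles. So some neighbor of $G_0\cup\Gamma$ in $\mathcal D$ has $(1/2+o(1))N$ triangles. No $\epsilon$-node-private algorithm is $(1\pm1/4)$-accurate on both graphs with probability $1-o(1)$. ∎

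Finally, the logarithms disappear for all templates if the tail condition is replaced by the corresponding moment condition.

**Corollary 6.2 (Bounded Moments).** *Replace $\mathcal D$ by the set of graphs on $[n]$ with $\sum_v\deg(v)^\alpha\le nd^\alpha$. Then the optimal error is $\Theta(R)$ for every $H$ and all the parameters in Theorem 6.1.*

*Proof.* Let $X$ be a random homomorphism $H\to G$, and let $p$ be the distribution of $X_u$. By Jensen's inequality, the left side of (3) is at most

$$\sum_{w:\,p_w>0}p_w\ln\frac{\deg(w)^\alpha}{p_w}\le\ln(nd^\alpha).$$

So the proof of Proposition 4.1 needs no degree classes and gives $S_\ell(G)\le kR$. Lemma 6.1 yields the upper bound.

For the lower bound, let $c=k^{-\alpha-1}$ and replace each size $s$ in Lemma 5.3 by $\max\{1,\lfloor cs\rfloor\}$. Each of the quantities $N_u$ and $N_uD_{uv}^\alpha$ either becomes $1\le cn$ or is multiplied by at most $c$. So the graph has at most $n$ nodes and satisfies the moment condition. It still has $\Omega(R)$ copies meeting the nodes of type $r$. Pad it with isolated nodes, and compare it with the graph obtained by isolating the nodes of type $r$, as in the last step of Lemma 5.2. ∎
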